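# Truthful Calibration Errors without a Correction Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Most calibration errors are *plug-in errors*: they depend only on the empirical distribution of predictions and labels, and they vanish when that distribution is calibrated. Lu, Wu, Hartline and Hu (2025) show that a squared error of this kind is truthful for linear properties. For confidence calibration they add a correction of order $1/n$. We ask which calibration errors are truthful without such a correction.

First, we consider two labels and errors that remain truthful on weighted samples, as the squared errors do. With no regularity assumption, we prove that the expected error of a calibrated predictor is always a sum of two Jensen gaps, one in the base rate and one in the accuracy. As a result, truthfulness is never strict on a batch. Second, for any number of labels, we determine the bounded proper losses by which a truthful plug-in error, convex or weighted, can score calibrated predictors. They are exactly the losses whose entropy is a minimum of variances. With two labels only the Brier loss qualifies. With three or more we obtain new errors, including one that is strictly truthful at all distributions of full support. Third, calibration of the top $s$ of $k$ probabilities has a bounded, sound, truthful error without a correction if and only if $s\ge k-1$.

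## 1 Introduction

A classifier is calibrated if, among the examples that receive a prediction $p$, the labels are distributed according to $p$. A calibration error is usually defined as a functional of the joint distribution of predictions and labels, and then evaluated on the test set. The Expected Calibration Error (ECE), its fixed-bin versions, the smooth calibration error and the distance to calibration all have this plug-in form (Błasiok et al., 2023).

These errors can reward a predictor for misreporting. An error is *truthful* if the true label distributions minimize its expectation (Haghtalab et al., 2024). Hartline et al. (2025) show that a sum of squared bin residuals is truthful. Lu et al. (2025) extend this error, which they call LinCE, to linear properties of multiclass labels, and show that it scores calibrated predictors by their Brier loss. The same construction fails for the confidence of the top label. They repair it by adding the classification error divided by $n$, and the result is no longer a plug-in error.

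**Example 1.1 (A charge on a calibrated sample).** A classifier reports confidence $0.7$ on ten examples and is right on seven. The sample is perfectly confidence calibrated, but its corrected error with fixed bins is $0.03$. If every example is listed twice, the error is $0.015$.

It is natural to ask how much of this is forced. Must the residuals be squared? Must the loss be the Brier loss? Could another formula measure confidence calibration with no correction? We answer these questions for all plug-in errors at once, whether or not they use bins.

Our first result is a structure theorem for two labels. We ask that truthfulness survive when examples carry weights, as they do under covariate-shift reweighting, bootstrap resampling or duplicated test points. The squared fixed-bin errors have this property. For any such error, the expected value under truthful reporting is determined by two functions of one variable. One is applied to the base rate of the sample and the other to its accuracy (Theorem 3.1). The hypotheses do not mention accuracy, yet it is the only statistic besides the base rate that can appear. The proof also shows that the expected error can grow only quadratically in the bias, even if corrections are allowed (Theorem 3.4).

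Our second result identifies the losses that can replace the Brier loss. In LinCE the linear property is fixed in advance. We let the report select the property, and the error stays truthful if the true report selects the property of least variance. Conversely, every bounded loss associated with a truthful plug-in error arises in this way (Theorem 4.1). For convex errors this needs no weights. With at least three labels the construction gives an error that is strictly truthful at full-support distributions, which the structure theorem rules out for two labels.

Our third result concerns confidence. With $k\ge3$ labels, every bounded, sound and truthful confidence error must charge some perfectly calibrated samples, as in Example 1.1. The obstruction persists for the top $k-2$ probabilities and disappears for the top $k-1$ (Theorem 4.3).

### 1.1 Related Work

**Truthful Calibration Errors.** The closest works are Hartline et al. (2025) and Lu et al. (2025). They construct truthful batch errors, and our squared constructions reuse their bias–variance argument. Lu et al. show by example that their uncorrected confidence error is not truthful. Theorem 4.3 excludes every bounded and sound alternative. Haghtalab et al. (2024), Qiao and Zhao (2025) and Gokul et al. (2026) study sequential prediction, where the last of these rules out exact truthfulness. Those lower bounds use a predictor that reacts to past outcomes, which a batch predictor cannot do. We borrow from Haghtalab et al. the idea of balancing random labels with deterministic ones. We know of no earlier converse for batch plug-in errors.

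**Characterizations of Losses.** Losses that elicit a mean are Bregman divergences (Savage, 1971; Banerjee et al., 2005), and Heskes (2025) characterizes the losses with a clean bias–variance decomposition. These results concern one report and one outcome. A batch error need only be proper on product distributions, which is a weaker constraint (see Fortnow and Sami, 2012). Our Lemma B.1 is an envelope argument in the style of Myerson (1981).

## 2 Preliminaries

Let $\mathcal Y=[k]$, let $\Delta$ be the simplex over $\mathcal Y$, and let $e_y$ be its vertices. We write $p_i$ for reports and $q_i$ for true label distributions. The labels $y_i\sim q_i$ are independent. For $\phi:\mathcal Y\to\mathbb R^d$, put
$$\Gamma_\phi(q)=\mathbf E_{y\sim q}\phi(y),\qquad \mathrm{Var}_q(\phi)=\mathbf E_{y\sim q}\|\phi(y)-\Gamma_\phi(q)\|_2^2 .$$

**Weights.** A weight vector $w$ has positive rational entries that sum to one. A weighted sample has empirical distribution $\hat\mu=\sum_iw_i\delta_{(p_i,y_i)}$. Equivalently, example $i$ is listed $Nw_i$ times for a common denominator $N$. We call $\hat\mu$ calibrated if $\mathbf E_{\hat\mu}[e_y\mid p]=p$.

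**Definition 2.1 (Plug-in error).** A *plug-in error* is a real-valued function $C$ on empirical distributions that is zero on the calibrated ones. We write $C_w(p;y)=C(\hat\mu)$. The error is *convex* if it extends to a convex real function on all finitely supported distributions.

**Truthfulness.** A plug-in error is *weight-truthful* if, for all $n,w,p,q$,
$$H_w(q):=\mathbf E_{y\sim q}\,C_w(q;y)\ \le\ \mathbf E_{y\sim q}\,C_w(p;y).$$
It is *truthful* if this holds for equal weights, which is the definition of Lu et al. Taking deterministic labels shows that a truthful plug-in error is nonnegative. On an i.i.d. sample, a calibrated predictor $f$ has expected error $\mathbf E\,H_w(f(x_1),\dots,f(x_n))$.

The function $H_w$ is always continuous. It is an infimum of multi-affine functions, so it is upper semicontinuous and concave in each $q_i$. If $q'$ is close enough to $q$, then $q_i'\in(1-\epsilon)q_i+\epsilon\Delta$ for all $i$. Concavity and nonnegativity then give $H_w(q')\ge(1-\epsilon)^nH_w(q)$.

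**Completeness and soundness.** An error is *complete* for a calibration notion if its expectation on $n$ i.i.d. examples tends to zero for every predictor that satisfies the notion. It is *sound* if the lower limit is positive for every other predictor. For labels in $\{0,1\}$, Hartline et al. (2025) prove that
$$\mathrm{ATB}_w(p;y)=\int_0^1\Big[\Big(\sum_{i:\,p_i<t}w_i(p_i-y_i)\Big)^2+\Big(\sum_{i:\,p_i\ge t}w_i(p_i-y_i)\Big)^2\Big]dt$$
is complete and sound with equal weights. Its expectation is $\mathrm{ATB}_w(p;q)+\sum_iw_i^2q_i(1-q_i)$, so it is weight-truthful. The same calculation applies to LinCE with fixed bins.

## 3 Truthful Errors for Two Labels

In this section $y\in\{0,1\}$ and $p\in[0,1]$. A report $p_i$ has top label $r(p_i)=\mathbb I[p_i\ge\frac12]$ and confidence $c_i=\max(p_i,1-p_i)$. Let $z_i=\mathbb I[y_i=r(p_i)]$. A bar denotes the $w$-weighted average, so $\bar y$ is the base rate of the sample and $\bar z$ is its accuracy.

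### 3.1 Base Rate and Accuracy

**Theorem 3.1 (Structure of binary truthful errors).**

(a) *Let $C$ be a weight-truthful plug-in error. There are bounded functions $G_1,G_2:[0,1]\to\mathbb R$ such that, for all $w$ and $q$, the truthful report $p=q$ satisfies*
$$\mathbf E\,C_w(p;y)=\big[\mathbf E\,G_1(\bar y)-G_1(\bar p)\big]+\big[\mathbf E\,G_2(\bar z)-G_2(\bar c)\big].\tag{1}$$
*The function $G_1$ is continuous and convex. The function $G_2$ is continuous and convex on $[\frac12,1]$ and has a concave derivative on $(\frac12,1)$.*

(b) *Conversely, let $G_1,G_2$ be convex and continuously differentiable on $[0,1]$, with $G_2'$ concave. Write $d_G(s,t)=G(s)-G(t)-G'(t)(s-t)$. Then*
$$d_{G_1}(\bar y,\bar p)+d_{G_2}(\bar z,\bar c)$$
*is a weight-truthful plug-in error that satisfies (1).*

All proofs for this section are in Appendix B.

The known squared errors have $G_1(x)=x^2$ and $G_2=0$. Part (b) gives others. For instance, $G_2(x)=(1-x)^3$ yields the truthful error $(\bar z-\bar c)^2(3-\bar z-2\bar c)$. Adding ATB makes any error in (b) sound and adds $x^2$ to $G_1$.

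**Why accuracy appears.** Truthfulness forces the nonlinear dependence of the error on a group of labels to stay fixed while the report of that group moves. The group can then be moved onto other groups and merged with them. The argument uses the third cumulant $q(1-q)(1-2q)$ of a label, which vanishes at $q=\frac12$. So the side of $\frac12$ on which a report lies is the only information that survives.

### 3.2 Consequences for Rankings and Incentives

**Corollary 3.2 (Ranking of calibrated predictors).** *Let $C$ be as in Theorem 3.1(a). Let $f$ be calibrated, with base rate $a\in(0,1)$ and accuracy $b\in(\frac12,1)$. Suppose $G_1$ and $G_2$ have second-order Taylor expansions at $a$ and $b$, as they do almost everywhere. Then on $n$ i.i.d. examples,*
$$\lim_{n\to\infty}n\,\mathbf E[C]=\tfrac12\big(G_1''(a)+G_2''(b)\big)\cdot\mathbf E\,(f(x)-y)^2 .$$

The factor in front is nonnegative and nonincreasing in the accuracy. At order $1/n$, therefore, all these errors weakly prefer a calibrated predictor that has lower Brier loss and no lower accuracy on the same task, whatever its log loss.

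**Corollary 3.3 (Truthfulness is never strict).** *Let $C$ be as in Theorem 3.1(a). Replace each $q_i$ by the weighted mean of those $q_j$ that have the same top label. This report has the same expected error as the truth.*

For example, with equal weights no such error prefers the truth $(0.6,0.8)$ to the report $(0.7,0.7)$. Hartline et al. prove that ATB is strictly truthful ex ante, for a predictor fixed before the batch is drawn. The corollary shows that this qualification is needed throughout the class.

The next result allows any correction and any dependence on the sample size.

**Theorem 3.4 (The square is necessary).** *Let $\mathrm{Cal}_N$ be a symmetric function of $N$ report–label pairs with values in $[0,1]$. Suppose it is truthful whenever each example is listed at most three times. Let $\epsilon=1/(4J)$ for an integer $J\ge1$. Then for some $q\in\{\frac58+j\epsilon:0\le j<J\}$ and i.i.d. labels with mean $q$, the constant report $q+\epsilon$ costs at most $32\epsilon^2$ more in expectation than the truth.*

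This predictor has ECE and distance to calibration equal to $\epsilon$. So the quadratic relation between ATB and the distance to calibration cannot be improved by a bounded, complete, symmetric error that stays truthful under duplicates.

## 4 Truthful Errors for Many Labels

### 4.1 Associated Losses

Let $\ell$ be a proper loss with entropy $h(q)=\mathbf E_{y\sim q}\ell(q,y)$. Following Lu et al., we call $\ell$ *associated* with $C$ if every calibrated predictor satisfies $\mathbf E[C]=\frac1n\mathbf E\,\ell(f(x),y)$ on $n$ i.i.d. examples, for every $n$ and every data distribution. A symmetric function of $q_1,\dots,q_n$ is determined by its means under finitely supported i.i.d. laws. So this condition is the equal-weight case of
$$H_w(q)=\sum_iw_i^2\,h(q_i).\tag{2}$$

**Theorem 4.1 (Associated losses are minima of variances).** *For a bounded proper loss $\ell$ with entropy $h$, the following are equivalent.*

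1. *The loss $\ell$ is associated with a convex truthful plug-in error.*
2. *Some weight-truthful plug-in error satisfies (2) for all weights.*
3. *There are maps $\phi_p:\mathcal Y\to\mathbb R^k$, one for each $p\in\Delta$, such that*
$$h(q)=\mathrm{Var}_q(\phi_q)=\min_{p\in\Delta}\mathrm{Var}_q(\phi_p)\qquad\text{for all }q\in\Delta .$$

*Under condition 3, for any fixed partition of $\Delta$ into bins $B$, conditions 1 and 2 hold for*
$$C_w(p;y)=\sum_B\Big\|\sum_{i:\,p_i\in B}w_i\big(\Gamma_{\phi_{p_i}}(p_i)-\phi_{p_i}(y_i)\big)\Big\|_2^2 .\tag{3}$$

All proofs for this section are in Appendix C.

LinCE is the case in which $\phi_p$ does not depend on $p$. If $q$ is supported on two labels $a,b$, every variance is a multiple of $q^{(a)}q^{(b)}$, and hence so is $h$. For $k=2$ this leaves only multiples of the Brier entropy. For every $k$ it excludes the classification error, the spherical loss, and the confidence loss of Lu et al., whose entropy is $1-\max_a(q^{(a)})^2$. For $k\ge3$ there are other solutions.

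**Example 4.2 (A strictly truthful error).** For labels $a<b$, let $t_{ab}(p)=p^{(a)}/(p^{(a)}+p^{(b)})$, with $0/0$ read as $\frac12$. Give $\phi_p$ one coordinate for each pair:
$$\phi_p^{ab}(y)=\mathbb I[y=a]-t_{ab}(p)\,\mathbb I[y\in\{a,b\}].$$
The dimension of $\phi_p$ plays no role in (3). With $m=q^{(a)}+q^{(b)}$,
$$\mathrm{Var}_q(\phi_p^{ab})=m\,t_{ab}(q)\big(1-t_{ab}(q)\big)+m(1-m)\big(t_{ab}(p)-t_{ab}(q)\big)^2 .$$
This is minimized at $p=q$, so (3) is weight-truthful. If $k\ge3$ and $q$ has full support, then $0<m<1$ for every pair, and $p=q$ is the only minimizer. Thus, when all $q_i$ have full support, every misreport strictly increases the expected error.

### 4.2 Confidence Calibration

Let $r_j(p)$ be the label with the $j$-th largest probability, under a fixed tie-breaking rule, and let $p_{(j)}$ be that probability. A distribution of reports and labels is *top-$s$ calibrated* if
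$$\Pr[y=r_j(p)\mid p_{(j)}]=p_{(j)}\qquad\text{for }j=1,\dots,s$$
(compare Gupta et al., 2021). Confidence calibration is the case $s=1$.

**Theorem 4.3 (When a correction is needed).** *Let $1\le s\le k$.*

(a) *If $s\le k-2$, no uniformly bounded sequence of truthful errors $\mathrm{Cal}_n$ both vanishes on all top-$s$ calibrated samples and is sound for top-$s$ calibration.*

(b) *If $s\ge k-1$, some bounded weight-truthful plug-in error vanishes on all top-$s$ calibrated samples and is complete and sound for top-$s$ calibration.*

Part (a) uses only equal weights and allows any dependence on $n$.

## References

- A. Banerjee, X. Guo, H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 2005.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.
- L. Fortnow, R. Sami. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712, 2012.
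- A. Gokul, J. Hartline, L. Hu, J. Ullman, Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.
- K. Gupta, A. Rahimi, T. Ajanthan, T. Mensink, C. Sminchisescu, R. Hartley. Calibration of neural networks using splines. *ICLR*, 2021.
- N. Haghtalab, M. Qiao, K. Yang, E. Zhao. Truthfulness of calibration measures. arXiv:2407.13979, 2024.
- J. Hartline, L. Hu, Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100, 2025.
- T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581, 2025.
- Y. Lu, Y. Wu, J. Hartline, L. Hu. Truthful calibration errors for multi-class prediction. arXiv:2510.06388, 2025.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- M. Qiao, E. Zhao. Truthfulness of decision-theoretic calibration measures. arXiv:2503.02384, 2025.
- L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

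## A Limitations

Section 3 assumes truthfulness under weights or duplicates, which is stronger than the definition of Lu et al. We do not know whether Theorem 3.1(a) holds with equal weights alone. The theorem describes the expected error of calibrated predictors, and errors with the same $G_1,G_2$ can treat miscalibrated predictors very differently. Its converse assumes slightly more than part (a) provides, namely differentiability and control of $G_2$ below accuracy $\frac12$. Errors whose bins are refined as $n$ grows are not plug-in errors, so Theorems 3.1 and 4.1 do not cover them.

## B Proofs for Section 3

### B.1 Samples as Polynomials

Fix $N\ge2$. Introduce indeterminates $X_{u,0},X_{u,1}$ for each $u\in[0,1]$. A monomial of degree $N$ is an unordered list of $N$ report–label pairs. Let $L$ be the linear functional that sends each such monomial to its error. All polynomials below are homogeneous, and degrees are understood to add up to $N$ whenever $L$ is applied.

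Let $\mathcal B=\mathbb R[X_0,X_1]$. For $F\in\mathcal B$, write $F[u]=F(X_{u,0},X_{u,1})$. Define
$$T_{j,q}=qX_1^j+(1-q)X_0^j,\qquad P_q=T_{1,q},\qquad D=X_1-X_0 .$$
An example with truth $q$ and report $u$, listed $j$ times, corresponds to the factor $T_{j,q}[u]$. The expected error of a sample is $L$ applied to the product of its factors. Since $X_1=P_q+(1-q)D$ and $X_0=P_q-qD$,
$$T_{2,q}-P_q^2=q(1-q)D^2,\qquad T_{3,q}-3P_qT_{2,q}+2P_q^3=q(1-q)(1-2q)D^3 .\tag{4}$$

A *truthful product* is a product of factors $T_{j,u}[u]$ with $j\le3$. The value of $L$ on a truthful product is a value of $H_w$, so it is jointly continuous in the reports. Let $\mathcal A$ be the span of all truthful products. By (4), $\mathcal A$ is the algebra generated by
$$P_u[u]\quad(0\le u\le1),\qquad D^2[u]\quad(0<u<1),\qquad D^3[u]\quad(0<u<1,\ u\ne\tfrac12).$$
Let $\mathcal J$ be the ideal of $\mathcal A$ generated by the last two families.

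**Lemma B.1 (Moving a report).** *Let $A\in\mathcal A$ and $F\in\mathcal B$. The function $u\mapsto L(A\cdot(D^2F)[u])$ is constant on $(0,\frac12)$ and constant on $(\frac12,1)$. If $F=1$, it is constant on $(0,1)$.*

*Proof.* By linearity, assume that $A$ is a truthful product. Let $m=\deg(D^2F)$, and define $\psi_u(E)=L(A\cdot E[u])$ for $E\in\mathcal B$ of degree $m$. Fix a compact interval $I$ inside $(0,\frac12)$ or $(\frac12,1)$.

The functional $\psi_u$ is nonnegative on monomials. On $I$, the value $\psi_u(P_u^m)$ is bounded and all coefficients of $P_u^m$ are bounded away from zero. Hence $\psi_u$ is uniformly bounded on $I$.

For a partition $\pi$ of $m$ into parts of size at most three, let $T_{\pi,q}=\prod_{j\in\pi}T_{j,q}$. Truthfulness gives
$$R_\pi(u,q):=(\psi_u-\psi_q)(T_{\pi,q})\ge0 .$$
The function $s(u)=\psi_u(\partial_uT_{\pi,u})$ is bounded on $I$. Taylor expansion of $T_{\pi,q}$ in $q$ gives
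$$R_\pi(u,q)+R_\pi(q,u)=(\psi_u-\psi_q)(T_{\pi,q}-T_{\pi,u})=(u-q)\big(s(q)-s(u)\big)+O\big((u-q)^2\big).$$
Divide $I$ by an equally spaced grid $u_0<\dots<u_J$ of step $\eta$. The first-order terms telescope, so $\sum_jR_\pi(u_{j+1},u_j)=O(\eta)$.

Now $D^2F$ is a combination of the $P_q^{m-d}D^d$ with $d\ge2$, and each such $d$ is a sum of twos and threes. By (4), $D^2F=\sum_\pi\alpha_\pi(q)T_{\pi,q}$ with coefficients bounded on $I$. Therefore
$$\big|(\psi_{u_J}-\psi_{u_0})(D^2F)\big|\le\sum_j\sum_\pi|\alpha_\pi(u_j)|\,R_\pi(u_{j+1},u_j)=O(\eta).$$
Letting $\eta\to0$ proves the first claim. For $F=1$, the first identity in (4) shows that the function is continuous at $\frac12$. ∎

Define ring homomorphisms into $\mathcal B$ by $\sigma_1X_{u,y}=X_y$ and $\sigma_2X_{u,y}=X_{\mathbb I[y=r(u)]}$. The first records only the labels. The second records only which top labels are correct.

**Lemma B.2 (Merging reports).** *There are linear functionals $g_1,g_2$ on the degree-$N$ part of $\mathcal B$ such that $L=g_1\sigma_1+g_2\sigma_2$ on the degree-$N$ part of $\mathcal J$.*

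*Proof.* Let $\mathcal A_-$ and $\mathcal A_+$ be the subalgebras generated by the truthful factors with reports in $(0,\frac12)$ and $(\frac12,1)$, respectively. Two different $P_u$ generate $\mathcal B$, so $\sigma_1$ maps each subalgebra onto $\mathcal B$. For $A_\pm\in\mathcal A_\pm$, $F\in\mathcal B$ and $0<u<\frac12$, we claim that
$$L\big(A_-A_+\cdot(D^2F)[u]\big)=L\big(A_+\cdot(D^2F\,\sigma_1A_-)[\tfrac14]\big).\tag{5}$$
It suffices to take a truthful product $A_-=F_1[u_1]\cdots F_j[u_j]$. By Lemma B.1 we may move $u$ to $u_1$, where two factors combine into $(D^2FF_1)[u_1]$. We move this factor to $u_2$, continue in the same way, and finally move it to $\frac14$. This proves (5). The analogous identity holds above $\frac12$.

By Lemma B.1, $L(A_-A_+D^2[u])$ does not depend on $u\in(0,1)$. By (5) and its analogue, it depends on $A_-$ and $A_+$ only through $\sigma_1A_-$ and $\sigma_1A_+$. It therefore equals $\Lambda(\sigma_1A_-\otimes\sigma_1A_+)$ for a linear functional $\Lambda$ on the degree-$(N-2)$ part of $\mathcal B\otimes\mathcal B$.

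Put $M=P_{1/2}$ and write $\mathcal B\otimes\mathcal B=\mathbb R[M_-,D_-,M_+,D_+]$. Let $\sigma$ be the homomorphism that sends $F[u]$ to the first copy of $F$ if $u<\frac12$, and to the second copy otherwise. For $A\in\mathcal A_-\mathcal A_+$ and the generators of $\mathcal J$, we have
$$L(A\,D^2[u])=\Lambda(\sigma A),\qquad L(A\,D^3[u])=\Lambda\big(\sigma(A\,D[u])\big).\tag{6}$$
For the second identity with $u<\frac12$, choose $A_-'\in\mathcal A_-$ with $\sigma_1A_-'=D\,\sigma_1A_-$. Then (5) gives $L(A_-A_+D^3[u])=L(A_-'A_+D^2[u])$. The case $u>\frac12$ is the same. By continuity, (6) extends to all $A\in\mathcal A$, where reports equal to $\frac12$ are approached from above.

Two relations now constrain $\Lambda$. Fix $u_0\in(0,1)$.

- The value $L(A\,P_u[u]\,D^2[u_0])$ is continuous at $u=\frac12$. Hence $\Lambda(\sigma A\cdot(M_+-M_-))=0$.
- The value $L(A\,D^2[u]\,D^2[u_0])$ is constant in $u$. Hence $\Lambda(\sigma A\cdot(D_+^2-D_-^2))=0$.

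Since $\sigma$ maps $\mathcal A$ onto $\mathcal B\otimes\mathcal B$, the functional $\Lambda$ vanishes on the ideal $(M_+-M_-,\,D_+^2-D_-^2)$ in degree $N-2$. This ideal is $\ker\tau_1\cap\ker\tau_2$ for the homomorphisms
$$\tau_1:\ M_\pm\mapsto M,\ D_\pm\mapsto D,\qquad\tau_2:\ M_\pm\mapsto M,\ D_\pm\mapsto\pm D .$$
So $\Lambda=\Lambda_1\tau_1+\Lambda_2\tau_2$ for some linear functionals $\Lambda_1,\Lambda_2$. Choose $g_i$ with $g_i(D^2F)=\Lambda_i(F)$. Since $\sigma_i=\tau_i\sigma$ and $\sigma_i(D^2[u])=D^2$, the lemma follows from (6). ∎

### B.2 Proof of Theorem 3.1(a)

An *experiment* consists of finitely many distinct reports $u_j$, positive rational masses $\omega_j$ that sum to one, and independent random variables $\xi_j$. Each $\xi_j$ takes finitely many rational values and is the fraction of the mass at $u_j$ that has label 1. The experiment is *unbiased* if $\mathbf E\xi_j=u_j$ for all $j$, and the law of $\xi_j$ is symmetric about $\frac12$ when $u_j=\frac12$. Truthful reporting gives an unbiased experiment for any weights. We prove (1) for all unbiased experiments.

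**Step 1: the functions on the rationals.** For $N$ sufficiently divisible, put $n_j=N\omega_j$. The expected error is $L(\prod_jF_j[u_j])$, where
$$F_j=\mathbf E\big[X_1^{n_j\xi_j}X_0^{n_j(1-\xi_j)}\big].$$
Expand $F_j$ in the basis $P_{u_j}^{n_j-d}D^d$. The coefficient is $1$ for $d=0$, and it is $n_j(\mathbf E\xi_j-u_j)=0$ for $d=1$. It vanishes for odd $d$ if $u_j=\frac12$, and for all $d>0$ if $u_j\in\{0,1\}$.

So the polynomials of two unbiased experiments with the same reports and masses differ by an element of $\mathcal J$. By Lemma B.2, the quantity
$$\mathbf E\big[C-G_1(\bar y)-G_2(\bar z)\big]\tag{7}$$
is the same for both experiments when $G_i(t/N)=g_i(X_1^tX_0^{N-t})$.

Each such equality is a linear equation in finitely many of the unknowns $G_i(x)$, $x\in\mathbb Q\cap[0,1]$. Any finitely many of these equations have a common solution, obtained from one sufficiently divisible $N$. A linear system with this property is solvable, so we may fix $G_1,G_2$ on the rationals that satisfy all of them.

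If the reports are rational, the deterministic experiment $\xi_j=u_j$ is unbiased and has error zero. Then (7) equals $-G_1(\bar p)-G_2(\bar c)$, which proves (1) for rational reports.

**Step 2: continuity.** Apply (1) to $w=(\frac12,\frac12)$ and $q=(1-b,b)$ with rational $b\ge\frac12$. It expresses $G_2(b)$ as a polynomial in $b$ minus $H_w(1-b,b)$. So $G_2$ extends continuously to $[\frac12,1]$. Applying (1) to a single example then shows that $G_1$ extends continuously to $[0,1]$. The values of $G_2$ at irrational points below $\frac12$ are never used, and we set them to zero.

By continuity of $H_w$, (1) holds for all real truthful reports. Since (7) depends only on the reports and masses, (1) holds for all unbiased experiments.

**Step 3: boundedness.** Let $\psi(x)$ be the error of the constant report $\frac34$ at label frequency $x$. By (1), $\psi-G_1-G_2$ has the same mean under every two-point law on the rationals with mean $\frac34$. It is therefore affine on the rationals. Hence $\psi$ is bounded on $[\frac12,1]$, and $G_2$ is bounded below because $\psi\ge0$.

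For rational $b\in(0,\frac12)$, take a fair label of weight $1-b$ and a deterministic label 0 of weight $b$. By (1), the truth costs $\frac12G_2(b)+O(1)$, uniformly in $b$. Reporting $\frac34$ on both examples costs $\frac12\psi(0)+\frac12\psi(1-b)=O(1)$. So $G_2$ is bounded above.

**Step 4: shape.** For small rational $\eta>0$, write $\delta_\eta G(x)=G(x+\eta)+G(x-\eta)-2G(x)$. Take one fair label of weight $2\eta$ and make the other labels deterministic. Then (1), nonnegativity and the continuity of $G_1$ give
$$\delta_\eta G_1(a)+\delta_\eta G_2(1-\eta)\ge0\qquad(\eta\le a\le1-\eta).\tag{8}$$

Next let $\frac12+\eta<b<b'\le1-\eta$, and put $c=(b'-\eta)/(1-2\eta)$. Take one fair label of weight $2\eta$. Split the remaining weight equally among $m$ examples with truth $c$ and $m$ examples with truth $1-c$. The truthful report has $\bar c=b'$.

Compare it with the report that changes $j$ examples of each of these two kinds to $\frac12$. This experiment is also unbiased, and its $G_1$ terms are unchanged. Choose $j=j(m)$ so that its $\bar c$ tends to $b$ as $m\to\infty$. By the law of large numbers, $\bar z$ converges in law to $b'\pm\eta$ under the first report and to $b\pm\eta$ under the second, with fair signs. The function $G_2$ is bounded and is continuous at these points. So truthfulness gives
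$$\delta_\eta G_2(b)\ge\delta_\eta G_2(b').\tag{9}$$

Divide (9) by $\eta^2$ and let $\eta\to0$. The distribution $G_2'''$ is nonpositive on $(\frac12,1)$, so $G_2''$ is a nonincreasing function there. In the same way, (8) and (9) show that $G_1+\frac12G_2''(b)x^2$ is convex for each continuity point $b$ of $G_2''$. In particular, $\lambda=\inf_{(1/2,1)}G_2''$ is finite.

Replace $G_1$ by $G_1+\lambda x^2/2$ and $G_2$ by $G_2-\lambda x^2/2$. Both now have the stated shape. Equation (1) is unchanged, because $\mathrm{Var}(\bar y)=\mathrm{Var}(\bar z)$. ∎

### B.3 Proof of Theorem 3.1(b)

A calibrated sample has $\bar y=\bar p$ and $\bar z=\bar c$, so its error is zero. For any random variable $S$ in $[0,1]$,
$$\mathbf E\,d_G(S,t)=\mathbf E\,G(S)-G(\mathbf ES)+d_G(\mathbf ES,t).$$
The last term is nonnegative and vanishes for the truthful report, which gives (1). The Jensen gap of $G_1(\bar y)$ does not depend on the report. It remains to show that the true top labels minimize the Jensen gap of $G_2(\bar z)$.

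Fix $i$ and let $c=\max(q_i,1-q_i)$. Let $Z=\sum_{j\ne i}w_jz_j$ have mean $m$. Changing $\Pr[z_i=1]$ from $1-c$ to $c$ changes the gap by
$$(2c-1)\int_0^{w_i}\mathbf E\,G_2'(Z+t)\,dt-\int_{(1-c)w_i}^{cw_i}G_2'(m+t)\,dt .$$
By concavity, $\mathbf E\,G_2'(Z+t)\le G_2'(m+t)$. Also, the average of a concave function over an interval is at most its average over a concentric subinterval. So the change is nonpositive. Correcting the top labels one at a time completes the proof. ∎

### B.4 Proofs for Section 3.2

*Proof of Corollary 3.2.* Averaging (1) over the features gives
$$\mathbf E[C]=\mathbf EG_1(\bar y)-\mathbf EG_1(\bar p)+\mathbf EG_2(\bar z)-\mathbf EG_2(\bar c).$$
Suppose a bounded function $G$ has a second-order expansion at $m$. For each $\epsilon>0$, its remainder is at most $\epsilon(x-m)^2+K_\epsilon(x-m)^4$ in absolute value. So the average $\bar S$ of $n$ i.i.d. copies of $S\in[0,1]$ with mean $m$ satisfies
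$$n\big(\mathbf EG(\bar S)-G(m)\big)\to\tfrac12G''(m)\mathrm{Var}(S).$$
Apply this to the four terms. Calibration gives
$$\mathrm{Var}(y)-\mathrm{Var}(p)=\mathrm{Var}(z)-\mathrm{Var}(c)=\mathbf E\,p(1-p)=\mathbf E(p-y)^2,$$
which proves the claim. ∎

*Proof of Corollary 3.3.* The pooled report is an unbiased experiment, since a pooled value equals $\frac12$ only if all its truths do. It has the same $\bar p$, $\bar c$, $\bar y$ and $\bar z$ as the truthful report. Now apply (1) for unbiased experiments. ∎

*Proof of Theorem 3.4.* The proof of Lemma B.1 uses only symmetry, nonnegativity, and truthfulness with multiplicities at most three. So it applies to $\mathrm{Cal}_N$. Let $\psi_u(F)=L(F[u])$. For $u,q\in(\frac12,1)$, the difference $\psi_u-\psi_q$ vanishes on multiples of $D^2$, trivially so if $N=1$.

Modulo $D^2$, we have $P_q^N\equiv X_0^N+NqX_0^{N-1}D$. Put $\beta(u)=N\psi_u(X_0^{N-1}D)$. The regret $R(u,q)=(\psi_u-\psi_q)(P_q^N)$ lies in $[0,1]$ and satisfies
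$$R(u,q)+R(q,u)=(u-q)\big(\beta(q)-\beta(u)\big).$$
With $u_j=\frac58+j\epsilon$,
$$\sum_{j=0}^{J-1}R(u_{j+1},u_j)\le\epsilon\big(\beta(u_0)-\beta(u_J)\big)=4\epsilon\big(R(u_0,u_J)+R(u_J,u_0)\big)\le8\epsilon .$$
So some term is at most $8\epsilon/J=32\epsilon^2$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Assume condition 3. The error (3) is convex and vanishes on calibrated samples. By independence, its expectation is
$$\sum_B\Big\|\sum_{i:\,p_i\in B}w_i\big(\Gamma_{\phi_{p_i}}(p_i)-\Gamma_{\phi_{p_i}}(q_i)\big)\Big\|_2^2+\sum_iw_i^2\,\mathrm{Var}_{q_i}(\phi_{p_i}).$$
Both terms are minimized at $p=q$, with total $\sum_iw_i^2h(q_i)$. This gives conditions 1 and 2.

Now assume condition 1 or 2. Then $h=H_{(1)}$ is continuous, nonnegative and zero at the vertices. Fix a rational $p$ of full support. Let $\psi(x)\ge0$ be the error of the constant report $p$ when the vector of label frequencies is $x$.

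Draw $y_1,\dots,y_N$ i.i.d. from $p$ and put $\bar e=\frac1N\sum_ie_{y_i}$. By (2), $\mathbf E\psi(\bar e)=h(p)/N$. On vectors whose coordinates sum to zero, define the symmetric bilinear form
$$M_N(\delta,\delta')=\frac{N^2}2\,\mathbf E\Big[\psi(\bar e)\,\frac{\delta^{(y_1)}}{p^{(y_1)}}\,\frac{\delta'^{(y_2)}}{p^{(y_2)}}\Big].$$
Write $M_N(\delta)=M_N(\delta,\delta)$, and let
$$V_N(q)=\sum_aq^{(a)}M_N(e_a-q)=\sum_{a<b}q^{(a)}q^{(b)}M_N(e_a-e_b).$$
Direct substitution gives
$$2V_N(p)=N^2\,\mathbf E\Big[\psi(\bar e)\Big(\frac{\mathbb I[y_1=y_2]}{p^{(y_1)}}-1\Big)\Big].\tag{10}$$

**Step 1: $\psi$ is bounded, and $V_N(p)\to h(p)$ along a subsequence.**

Under condition 2, use the nonzero coordinates of $x$ as weights, with all truths equal to $p$. The frequency vector $x$ then has probability at least $\prod_ap^{(a)}$, so $\psi(x)\le h(p)/\prod_ap^{(a)}$. The first term in (10) corresponds to the weights $(2,1,\dots,1)/N$. So (2) gives $2V_N(p)=(N+2)h(p)-Nh(p)=2h(p)$.

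Under condition 1, $\psi$ is convex and hence bounded. Let $\Psi_N(t)=N\psi(p+t/\sqrt N)$ and $t_N=\sqrt N(\bar e-p)$, so that $\mathbf E\Psi_N(t_N)=h(p)$. The vectors $t_N$ have bounded moments of every order. They converge in law to a Gaussian $Z$ on the sum-zero subspace, whose density is proportional to $e^{-\chi(t)/2}$ for $\chi(t)=\sum_a(t^{(a)})^2/p^{(a)}$.

Choose finitely many open balls such that any selection of one point from each has the unit ball in its convex hull. By Markov's inequality, there is a constant $K$ such that, for large $N$, each ball contains a point with $\Psi_N\le K$. By convexity, $\psi(x)\le K/N$ whenever $\|x-p\|\le N^{-1/2}$. Hence $\psi(x)\le K'\|x-p\|^2$ for all $x$, and so $\Psi_N(t)\le K'\|t\|^2$.

A subsequence of the convex functions $\Psi_N$ therefore converges locally uniformly to some $\Psi$. Using (2) at sample size $\lfloor N/v\rfloor$ gives $\mathbf E\Psi(\sqrt vZ)=v\,h(p)$ for every $v>0$. Differentiating the Gaussian density at $v=1$ gives
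$$\mathbf E\big[\Psi(Z)(\chi(Z)+1-k)\big]=2h(p).$$
Conditioning on $\bar e$ in (10) gives
$$2V_N(p)=\frac N{N-1}\,\mathbf E\Big[\Psi_N(t_N)\Big(\chi(t_N)+1-\sum_a\frac{\bar e^{(a)}}{p^{(a)}}\Big)\Big].$$
This tends to $2h(p)$ along the subsequence.

**Step 2: changing finitely many truths.** Fix $q_1,\dots,q_m$ and put $\delta_i=q_i-p$. Let the other $N-m$ truths equal $p$, and report $p$ everywhere. Truthfulness and (2) give
$$N^2\,\mathbf E\Big[\psi(\bar e)\prod_{i\le m}\Big(1+\frac{\delta_i^{(y_i)}}{p^{(y_i)}}\Big)\Big]\ge(N-m)h(p)+\sum_{i\le m}h(q_i).$$
Expand the product, and consider a term with $j\ge3$ of the mean-zero factors. By symmetry, their product may be replaced by its average $U$ over all ordered choices of $j$ distinct indices.

In $\mathbf EU^4$, a term vanishes unless each index in it occurs at least twice. Only $O(N^{2j})$ of the $\Theta(N^{4j})$ terms remain, so $\|U\|_4=O(N^{-j/2})$. Since $\psi$ is bounded and has mean $h(p)/N$, we have $\|\psi(\bar e)\|_{4/3}=O(N^{-3/4})$. By Hölder's inequality, the term contributes $O(N^{2-3/4-3/2})=o(1)$. Thus, for a linear functional $\gamma_N$,
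$$\gamma_N\Big(\sum_i\delta_i\Big)+2\sum_{i<j}M_N(\delta_i,\delta_j)\ge\sum_i\big(h(q_i)-h(p)\big)-o(1).\tag{11}$$

**Step 3: the limiting form.** If the $q_i$ average to $p$, the left side of (11) equals
$$-\sum_iM_N(\delta_i)=\sum_i\big(V_N(q_i)-V_N(p)\big).$$
For any rational $q$, we can write $p$ as an average of at least one copy of $q$ and some vertices. Both $V_N$ and $h$ vanish at the vertices. So Step 1 gives $\liminf V_N(q)\ge h(q)$ along the subsequence.

Taking $q=(e_a+e_b)/2$ bounds each $M_N(e_a-e_b)$ from below. The convergence of $V_N(p)$ then bounds each from above. These numbers determine $M_N$, so a further subsequence converges to a form $M$.

Let $p\pm\delta\in\Delta$. Average (11) over the two choices $\delta_1=\dots=\delta_m=\pm\delta$. In the limit, $m(m-1)M(\delta)\ge-m\,h(p)$. Since $m$ is arbitrary, $M$ is positive semidefinite.

Write $M(\delta)=\|W\delta\|_2^2$ and set $\phi_p(y)=W(e_y-p)$. Then $\mathrm{Var}_q(\phi_p)=\lim V_N(q)$. This equals $h(p)$ at $q=p$. It is at least $h(q)$ for rational $q$, and hence for all $q$ by continuity.

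**Step 4: the remaining reports.** The maps $\phi_p$ are centered and have variance $h(p)$ under $p$. So they are bounded near any point of full support, and taking limits handles irrational $p$ of full support.

Now let $p$ have support $S\ne\mathcal Y$. Apply the result to the labels in $S$, and extend the resulting map by zero. Let $K$ bound $|\ell|$, and append the coordinates $\sqrt{2K}\,\mathbb I[y=a]$ for $a\notin S$. The image has at most $k$ points, so it embeds isometrically in $\mathbb R^k$. The variance at $p$ is still $h(p)$. For any $q$,
$$\mathrm{Var}_q(\phi_p)\ge q(S)\,h(q|_S)+2K\sum_{a\notin S}q^{(a)}(1-q^{(a)}),$$
where the first term is zero if $q(S)=0$. There are two cases.

- If $q^{(a)}\le\frac12$ for all $a\notin S$, the right side is at least $q(S)h(q|_S)+K(1-q(S))$. This bounds the expected loss of the report $q|_S$, or of any report if $q(S)=0$.
- If $q^{(a)}>\frac12$ for some $a\notin S$, the right side is at least $K(1-q^{(a)})$. This bounds the expected loss of the report $e_a$, since $\ell(e_a,a)=h(e_a)=0$.

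In both cases, properness gives $\mathrm{Var}_q(\phi_p)\ge h(q)$. ∎

### C.2 Proof of Theorem 4.3

**(a)** Suppose $\mathrm{Cal}_n$ is truthful and vanishes on top-$s$ calibrated samples. Perfect predictions are top-$s$ calibrated, so $\mathrm{Cal}_n\ge0$. Let $K=k(k+1)/2$ and $q^*=(\frac23,\frac13,0,\dots,0)$. Consider a batch in which at most $n/K$ examples have truth $q^*$ and the others have truth $e_1$. We construct a report that is top-$s$ calibrated for every outcome.

Group each random example with $K-1$ deterministic ones. Within a group, report permutations of $(k,k-1,\dots,1)/K$ as follows.

- For each $j\le k-2$, put label 1 at rank $j$ on exactly $k+1-j$ deterministic examples. This uses $K-3$ of them.
- On the other three examples, including the random one, put labels 1 and 2 in the last two ranks.

At each rank $j\le k-2$, the fraction of correct labels in the group is exactly $(k+1-j)/K$. Report $e_1$ on all examples outside the groups. This report has error zero for every outcome. By truthfulness and nonnegativity, the truthful report also has error zero on every outcome of positive probability.

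Now consider a predictor that, with probability $1/(2K)$, reports $q^*$ when the label is 2. Otherwise it reports $e_1$ and the label is 1. It is not confidence calibrated. With probability tending to one, its sample contains at most $n/K$ reports $q^*$. Such a sample is a possible outcome of the truthful report above, so its error is zero. By uniform boundedness the expected error tends to zero, and soundness fails.

**(b)** Let $z_{ij}=\mathbb I[y_i=r_j(p_i)]$. Sum the ATB errors of the pairs $((p_i)_{(j)},z_{ij})_{i\le n}$ over the ranks $j\le s$. If $s=k-1$, also add
$$\Big(\sum_iw_i\big((p_i)_{(k)}-z_{ik}\big)\Big)^2 .$$
The residuals of the $k$ ranks sum to zero. So under top-$(k-1)$ calibration the last residual has mean zero. The added term therefore vanishes on such samples, and it has expectation $O(1/n)$ for such predictors. Completeness and soundness now follow from those of ATB.

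The expected error is the sum of a nonnegative bias term, which vanishes at the truth, and the variance term
$$\sum_iw_i^2\sum_{j=1}^kq_i^{(r_j(p_i))}\big(1-q_i^{(r_j(p_i))}\big)=\sum_iw_i^2\big(1-\|q_i\|_2^2\big).$$
The variance term does not depend on the report, so the error is weight-truthful. ∎
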